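# Databases of Equal-Length Sequences Can Be Copied with Polynomially Many Edit Distance Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

The owner of a sequence database may let outsiders run similarity searches while keeping the sequences private. We ask whether such a database can be copied when similarity is measured by edit distance. Suppose it holds at most $N$ strings of the same length $n$ over a fixed alphabet, and accepts queries of length $O(n)$ over that alphabet. If it returns a nearest string, breaking ties by any fixed rule, then $O(Nn\log n\log N)$ queries copy it with high probability. If it returns only the distance, $O(Nn^2\log n\log N)$ queries suffice. Both attacks run in expected polynomial time, and their dependence on $N$ is optimal up to the logarithm. For the Levenshtein and indel distances we also give a deterministic attack whose query count is polynomial when the record lengths differ by a bounded amount. For Levenshtein distance and arbitrary lengths up to $n$, we copy any database of $2^{o(n)}$ records with $2^{o(n)}$ queries. A polynomial bound for arbitrary lengths remains open.

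## I. Introduction

Altiparmak, Tosun and Ferhatosmanoglu [1] showed that automated similarity queries can reconstruct a database. They considered two interfaces.

- *Reply Model.* The client submits a query and receives a nearest record.
- *Score Model.* The client receives only the distance to a nearest record.

Their leading example for the score model is a collection of DNA sequences of cancer patients. Their attacks, however, concern vectors under $l_p$ norms, which can be solved for one coordinate at a time. DNA is normally compared by alignment, and an alignment has no fixed coordinates. We therefore ask:

- Does edit distance protect a sequence database from discovery?
- Does it help to return scores instead of records?

Fix an alphabet $\Sigma=\{a_1,\dots,a_\sigma\}$ with $\sigma\ge2$. Constants in $O(\cdot)$ may depend on $\sigma$. The *edit distance* $\mathrm{ed}(q,x)$ is the least cost of turning $q$ into $x$. Insertions and deletions cost 1, and substitutions have arbitrary positive costs. Substitution cost 1 gives the *Levenshtein* distance, and cost 2 gives the *indel* distance. The database $D$ is a nonempty set of at most $N$ strings, and queries are strings over $\Sigma$.

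For records of one length $n$, the answer to the first question is no, provided queries of length up to $4\sigma n$ are accepted. An attacker who knows $n$ and $N$ needs $O(n\log n\log N)$ replies per record, assuming that ties are broken by a fixed rule (Theorem 2.1). Returning scores raises this bound by a factor $O(n)$ (Theorem 3.1). No separation between records is assumed. Theorems 3.2 and 3.3 give weaker bounds for records of different lengths.

The main attack pads a known record with random letters, deletes one letter, and asks for the nearest record before and after the deletion. It works because all strings of length $n$ have equally many supersequences of each length. This lets us define a weighted undirected graph on the unknown database in which every cut is heavy and whose edges can be sampled from either endpoint.

### A. Related Work

**Discovery of Many Records.** The score model is due to Du and Atallah [2]. Prabhu and Woodruff [3] studied discovery under Hamming distance and on the Euclidean sphere. The best published bound for Hamming distance is the quasipolynomial $(Nn)^{O(\log n)}$ of Black, Roy and Soriano [4]. Black and So [5] determined the worst-case cost in normed spaces and asked about other metrics. None of these results applies to edit distance.

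**Discovery of One String.** Hu et al. [6] recover a single hidden string from its edit distances to chosen queries; see also [7]. With many records, the nearest one masks all the others. We know of no earlier subexponential bound for this case.

Under Levenshtein distance, a symbol $*$ outside $\Sigma$ would make the problem easy. The query $u*^n$ has score $n$ exactly when $u$ is a prefix of a record. A similar device appears in [3]. We use no such symbol.

**Hidden Hypergraphs.** Angluin and Chen [8] learn a hypergraph by asking whether a vertex set contains an edge. This is the set analogue of our subsequence test. Their bounds also deteriorate as the edge sizes spread, and they are exponential in the edge size, which corresponds to our $n$.

**Tools.** The invariance of the supersequence count goes back to Chvátal and Sankoff [9]. We combine it with random paths of low congestion [10] and with the cut-counting method of Karger and Stein [11], [12]. Section III-C uses periodic strings at many scales and a martingale regularity argument. These ideas come from work on common subsequences and on insertion-deletion codes [13], [14].

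Section II treats the reply model and Section III the score model. Section IV compares them, and Section V concludes.

## II. Vulnerabilities in the Reply Model

In this section all records have length $n\ge2$. We say that $q$ *contains* $x$ if $x$ is a subsequence of $q$. Turning $q$ into a string of length $n\le|q|$ takes at least $|q|-n$ deletions, and any further operation adds to the cost. Hence, for $|x|=n\le |q|$,

$$\mathrm{ed}(q,x)\ge |q|-n,\quad\text{with equality exactly when } q \text{ contains } x. \tag{1}$$

So if a query contains some record, the reply is a record that it contains.

### A. Weights on Supersequences

To test whether $q$ contains $x$, scan $q$ from the left and match each letter of $x$ as early as possible. Letters passed over while we wait for the next letter of $x$ are *skipped*. Call $q$ *tight* for $x$ if the scan finishes on the last letter of $q$.

A tight string of length $t$ is determined by the positions of the first $n-1$ matches and by one of $\sigma-1$ letters at each skipped position. The number of such strings is therefore

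$$A_t=\binom{t-1}{n-1}(\sigma-1)^{t-n},$$

whatever $x$ is.

Let $T$ be the time at which the scan finishes on an infinite uniformly random string. It has mean $\sigma n$. Put

$$\pi_t=\Pr[T=t]=A_t\sigma^{-t},\qquad F_t=\Pr[T\le t],\qquad G_t=\Pr[T\ge t].$$

Exactly $\sigma^tF_t$ strings of length $t$ contain $x$. Let $M=4\sigma n$. Markov's inequality gives $F_M\ge3/4$.

**Definition 2.1:** A *link* is a pair $(q,i)$ with $n<|q|\le M$ and $1\le i\le|q|$. Its *upper end* is $q$, and its *lower end* is $q$ with the $i$-th letter deleted. With $t=|q|$, its *weight* is

$$c(q,i)=\frac{G_t}{(t-n)A_t}+\sigma^{-t}\,\mathbf 1[i=t].$$

The link is *above* $x$ if $q$ contains $x$.

The weights do not refer to any record. The next two lemmas show that they are small enough to sample from and large enough to carry a path to any string.

**Lemma 2.1:** The links above $x$ have the same total weight $\Lambda_n$ for every $x\in\Sigma^n$, and $\Lambda_n=O(n\log n)$.

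*Proof:* Summing over the $\sigma^tF_t$ upper ends of each length gives

$$\Lambda_n=\sum_{t=n+1}^{M}\left(\frac{t}{t-n}\cdot\frac{F_tG_t}{\pi_t}+F_t\right). \tag{2}$$

This does not depend on $x$. The ratio

$$\frac{\pi_{t-1}}{\pi_t}=\frac{\sigma(t-n)}{(\sigma-1)(t-1)}$$

increases with $t$, so each tail of $T$ is bounded by a geometric series. Let $t^*=\sigma(n-1)+1$.

- For $t<t^*$, put $d_t=t^*-t$. Then $1-\pi_{t-1}/\pi_t=d_t/((\sigma-1)(t-1))$, so $F_t/\pi_t\le\sigma M/d_t$.
- For $t\ge t^*$, put $d_t=t-t^*+1$. Then $1-\pi_{t+1}/\pi_t=d_t/(\sigma(t+1-n))$, so $G_t/\pi_t\le\sigma M/d_t$.

In both cases $F_tG_t/\pi_t\le\sigma M/d_t$ and $(t-n)+d_t\ge n-1$. Hence

$$\Lambda_n\le M+\frac{\sigma M^2}{n-1}\sum_{t=n+1}^{M}\left(\frac1{t-n}+\frac1{d_t}\right)=O(n\log n).\qquad\blacksquare$$

Let $R$ be uniform in $\Sigma^M$. If $R$ contains $x$, define the *descent* from $R$ to $x$ in two stages.

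1. Delete letters from the right end until the string is tight for $x$.
2. Delete the skipped letters one at a time, in uniformly random order.

Each deletion uses a link. Every string on the way contains $x$, and the last one is $x$. If $R$ does not contain $x$, no link is used.

**Lemma 2.2:** For every $x\in\Sigma^n$, the descent to $x$ uses a given link $(q,i)$ with probability at most $c(q,i)$.

*Proof:* Let $t=|q|$. The first stage uses the link only if $i=t$ and $q$ is a prefix of $R$. This has probability at most $\sigma^{-t}$.

For the second stage, condition on the finishing time $T=s\le M$. The stage then starts from a uniform tight string of length $s$. Deleting a skipped letter leaves a tight string with the same matches.

Conversely, each tight string of length $t-1$ arises from exactly $(t-1)(\sigma-1)$ pairs consisting of a tight string and a skipped position. Indeed, in front of any of its $t-1$ letters we may insert any letter other than the one awaited there. So deleting a random skipped letter preserves uniformity.

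It follows that, for $t\le s$, the link used at length $t$ is uniform among $(t-n)A_t$ possibilities. The second stage therefore uses $(q,i)$ with probability at most $G_t/((t-n)A_t)$. ■

### B. General Scheme

**Definition 2.2:** An *owner rule* assigns to every string that contains a record one of the records it contains. The rule may depend on $D$ but is fixed before the attack.

By (1), a reply model that breaks ties by a fixed rule provides an owner rule, evaluated with one query. The attack is given in Figure 1, where $0<\delta<1$ is the allowed failure probability.

```
Discovered = { owner of (a_1 a_2 ... a_σ)^n }
Z = ⌈ 4 Λ_n ln(2 N^4 / δ) ⌉
while some p in Discovered is unprocessed do
    repeat Z times
        draw a link (q,i) above p with probability c(q,i) / Λ_n
        for each end w of the link do
            if w contains a record
                Discovered.insert(owner of w)
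    mark p as processed
```

Fig. 1. Probe algorithm for records of length $n$

A link can be drawn in expected polynomial time. First choose $t$ and one of its two terms in (2), in proportion to their values. Take $i$ uniform for the first term and $i=t$ for the second. Then choose a finishing time $s\le t$ with probability $\pi_s/F_t$, draw a uniform tight string of length $s$, and append $t-s$ uniform letters.

For the analysis we define an undirected weighted multigraph $H$ on $D$. Each link whose two ends contain records and have different owners gives an edge between those owners, with the weight of the link. Write $c(S)$ for the weight of the edges between $S$ and $D\setminus S$.

**Lemma 2.3:** For every owner rule and every nonempty $S\subsetneq D$, we have $c(S)\ge1/4$.

*Proof:* Pick $p\in S$ and $x\in D\setminus S$. With probability at least $1/2$, the string $R$ contains both. In that case the descents from $R$ to $p$ and to $x$ together form a path from $p$ to $x$.

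Every string on this path contains a record, so it has an owner. The owner of $p$ is $p$ and the owner of $x$ is $x$. Hence some link on the path is an edge of the cut.

By Lemma 2.2, each of the two descents uses an edge of the cut with probability at most $c(S)$. Therefore $1/2\le2c(S)$. ■

We use the following theorem of Karger and Stein [11], [12]. In an undirected weighted graph with at most $N$ vertices and minimum cut $\lambda>0$, for every integer $j\ge1$, at most $N^{2j}$ cuts have weight at most $j\lambda$.

**Theorem 2.1:** Let $D\subseteq\Sigma^n$ have at most $N$ records, with $n$ and $N$ known. Suppose that ties are broken by a fixed rule. The algorithm in Figure 1 discovers $D$ with probability at least $1-\delta$. It uses $O(|D|\,n\log n\log(2N/\delta))$ replies to queries of length at most $4\sigma n$, and runs in expected polynomial time.

*Proof:* The query bound follows from Lemma 2.1. For correctness, imagine that the $Z$ links of every record are drawn in advance. The first record found is fixed. If the algorithm ends with $S\ne D$, then $S$ includes that record, and no link drawn for a member of $S$ is an edge of the cut defined by $S$.

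Fix such a set $S$. Each edge of its cut has an end owned by some $p\in S$. Whichever end this is, the upper end contains $p$, so the link is above $p$.

Let $c_p$ be the weight of the cut edges that are above $p$. We have just shown that $\sum_{p\in S}c_p\ge c(S)$. The probability that all draws for members of $S$ miss the cut is therefore

$$\prod_{p\in S}\left(1-\frac{c_p}{\Lambda_n}\right)^Z\le e^{-Zc(S)/\Lambda_n}\le\left(\frac{\delta}{2N^4}\right)^{4c(S)}.$$

By Lemma 2.3, $4c(S)$ lies in $[j,j+1)$ for some integer $j\ge1$. The minimum cut is at least $1/4$, so at most $N^{2j+2}\le N^{4j}$ cuts fall in this range. Each cut has one side that includes the first record. The failure probability is thus at most $\sum_{j\ge1}(\delta/2)^j\le\delta$. ■

## III. Vulnerabilities in the Score Model

A score can be computed from a reply. The results of this section therefore also hold in the reply model, even if an adversary breaks the ties.

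### A. Records of Equal Length

By (1), one score tells us whether a string contains a record. Figure 2 turns this test into an owner rule.

```
if w contains no record, return "none"
for each letter of w, from left to right, do
    if w without this letter still contains a record
        delete the letter from w
return w
```

Fig. 2. Computing an owner from scores

**Lemma 3.1:** If $w$ contains a record, the algorithm in Figure 2 returns a record contained in $w$, using at most $|w|+1$ scores. The result depends only on $w$ and $D$.

*Proof:* The current string always contains a record. Suppose the final string were longer than $n$. Then one of its letters could be deleted without losing that record. The same deletion was possible when the letter was examined, because the string at that time contained the final one. So the letter would have been deleted, which is a contradiction. ■

The proof of Theorem 2.1 holds for every owner rule, so we obtain the following.

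**Theorem 3.1:** Let $D\subseteq\Sigma^n$ have at most $N$ records, with $n$ and $N$ known. Then $O(|D|\,n^2\log n\log(2N/\delta))$ scores discover $D$ with probability at least $1-\delta$. The queries have length at most $4\sigma n$, and the attack runs in expected polynomial time.

### B. Extension to Nearly Equal Lengths

We now give an attack that never errs, needs no bound on $|D|$, and tolerates some variation in length. It economizes on queries only, and its computation may be exponential. It rests on a covering property of subsequences.

**Lemma 3.2:** Let $m\ge2$, and let $X,Y\subseteq\Sigma^m$ be disjoint and nonempty. Some string of length at most $4\sigma m$ contains no member of $Y$ and at least $|X|/(2\Lambda_m|Y|)$ members of $X$.

*Proof:* Use the links defined for length $m$. Call a link a *boundary link* if its upper end contains a member of $Y$ and its lower end does not. By Lemma 2.1, the boundary links have total weight at most $\Lambda_m|Y|$.

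Fix $x\in X$ and $y\in Y$. With probability at least $1/2$, the string $R$ contains both. The descent to $x$ then ends at a string containing no member of $Y$, so it uses a boundary link whose lower end contains $x$. By Lemma 2.2, the boundary links whose lower ends contain $x$ have total weight at least $1/2$.

Summing over $x\in X$ and averaging over the boundary links gives the required lower end. ■

Suppose that all record lengths lie between $n-\Delta\ge2$ and $n$. For each such length $m$, the attack keeps a candidate set $X_m$, initially $\Sigma^m$. Let $Y_m$ denote the set of length-$m$ subsequences of the records found so far. While some $X_m$ is nonempty, the attack performs one of two steps.

1. If some $y$ lies in $X_m\cap Y_m$, it queries $y$, saves $y$ if the score is 0, and removes $y$ from $X_m$.
2. Otherwise it queries the string $q$ that Lemma 3.2 gives for $X_m$ and $Y_m$, taking $q=(a_1\cdots a_\sigma)^m$ if $Y_m$ is empty. If the score exceeds $|q|-m$, it removes from $X_m$ every string contained in $q$. If not, it repeatedly searches for a single edit that lowers the score by 1, and saves the string at which the score reaches 0.

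**Theorem 3.2:** Under the Levenshtein or indel distance, let all record lengths lie in a known range $[n-\Delta,n]$ with $n-\Delta\ge2$. The deterministic attack above discovers $D$ using

$$O\Big(|D|\,n^2\log n\sum_{j=0}^{\Delta}\binom nj\Big)$$

scores of queries of length $O(n)$.

*Proof:* A length-$m$ record contained in $q$ forces the score to be at most $|q|-m$. So no undiscovered record is ever removed from its candidate set, and the output is $D$.

Consider step 2. For both distances, $\mathrm{ed}(q,p)\ge|q|-\mathrm{LCS}(q,p)$, where LCS is the length of a longest common subsequence. Since $q$ contains no member of $Y_m$, every known record $p$ has $\mathrm{LCS}(q,p)<m$. Hence $\mathrm{ed}(q,p)>|q|-m$.

Both distances are shortest-path metrics for unit-cost edits, so a positive score can always be lowered by 1. If the score of $q$ is at most $|q|-m$, the search therefore ends at a record within distance $|q|-m$ of $q$, and this record is new. The search makes $O(n)$ moves and tries $O(n)$ edits for each. All searches together cost $O(|D|n^2)$ queries.

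Throughout the attack, $|Y_m|\le B_m:=|D|\binom nm$. So step 1 occurs at most $B_m$ times for length $m$. Each removal in step 2 shrinks $X_m$ by a fraction at least $1/(2\Lambda_mB_m)$. Hence there are at most $2\Lambda_mB_m\,m\ln\sigma+1$ such removals. Summing over $m$ and applying Lemma 2.1 gives the bound. ■

### C. Extension to Arbitrary Lengths

In this subsection the distance is Levenshtein, and records may have any length up to $n$. We construct a string over $\Sigma$ that imitates the outside symbol $*$ of Section I-A, with an error that is a small fraction of $n$.

Define the *gain* $g(w,v)=|w|-\mathrm{ed}(w,v)$. We use three elementary facts.

- The gain $g(w_1w_2,v)$ is the maximum of $g(w_1,v_1)+g(w_2,v_2)$ over all splittings $v=v_1v_2$.
- We have $g(w,v)\le\min(|w|,\,2|w|-|v|)$, and adding a letter to $v$ changes the gain by at most 1.
- If $v$ has $z$ copies of the letter $a$, then for every $f\in[0,1]$,

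$$g(a^s,v)\le z-\max(0,|v|-s)\le fs+(z-f|v|). \tag{3}$$

Fix an integer $K\ge2$, and put

$$J=\lceil K^2(2e^2(K+1))^K\rceil,\qquad L=\sigma K^{2J}.$$

For $1\le j\le J$, let $s_j=K^{2j-1}$. Let $w_j$ be the string of length $L$ obtained by repeating the *period* $a_1^{s_j}\cdots a_\sigma^{s_j}$.

**Lemma 3.3:** For every string $v$, all but at most $K^2$ values of $j$ satisfy

$$g(w_j,v)\le \frac L\sigma+\frac{(2\sigma+4)L}{K}.$$

*Proof:* If $|v|>2L$, the gain is negative. Otherwise extend $v$ to length $2L$. For $0\le j\le J$, cut the extended string into *$j$-blocks* of length $K^{2j}$. Let $f_j(i)$ be the vector of letter frequencies in the $j$-block that holds position $i$.

For uniform $i$, the $f_j$ are conditional expectations of $f_0$ on nested partitions. Hence $\sum_j\mathbb E\|f_{j-1}-f_j\|_2^2\le1$. So all but at most $K^2$ values of $j$ satisfy $\mathbb E\|f_{j-1}-f_j\|_2\le1/K$. Fix such a $j$.

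Split $v$ optimally into one segment for each run of $w_j$. At most $2L/K^{2j}$ periods have segments that together straddle a boundary between $j$-blocks. These periods gain at most $\sigma s_j$ each, hence at most $2\sigma L/K$ in total.

For any other period, all its segments lie in one $j$-block. Apply (3) to each of its runs, taking for $f$ the frequency of that run's letter in the block. These frequencies sum to 1, so the terms $fs$ contribute $s_j$ per period, and at most $L/\sigma$ in total.

A segment consists of whole $(j-1)$-blocks and at most two partial ones. Its term $z-f|v|$ in (3) is therefore at most

$$\sum_{i\text{ in the segment}}\|f_{j-1}(i)-f_j(i)\|_2+2K^{2j-2}.$$

There are $L/s_j$ disjoint segments, so these terms total at most $2L/K+2L/K$. ■

Let $b=\lceil n/L\rceil$. Choose $j_1,\dots,j_b$ independently and uniformly from $\{1,\dots,J\}$. For $0\le h\le b$, put $W_h=w_{j_1}\cdots w_{j_h}$. Also put $E=(2\sigma+7)bL/K$.

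**Lemma 3.4:** For each $h\le b$ and each string $v$ with $|v|\le n$,

$$\Pr\big[\mathrm{ed}(W_h,v)<(1-1/\sigma)hL-E\big]\le e^{-b}.$$

*Proof:* The case $h=0$ is immediate. Otherwise split $v$ optimally into $h$ pieces, and round the interior cut points down to multiples of $L/K$. This changes the gain of each piece by at most $2L/K$. There are at most $\binom{bK+b}{b}\le(e(K+1))^b$ rounded splittings.

Fix one of them. Call a piece *bad* if it violates the bound of Lemma 3.3 against its string $w_{j_i}$. The pieces are bad independently, each with probability at most $K^2/J$. So more than $b/K$ pieces are bad with probability at most $2^b(K^2/J)^{b/K}$.

By the choice of $J$, the union bound over the rounded splittings is at most $e^{-b}$. Outside this event, the bad pieces gain at most $bL/K$ in total. Thus $g(W_h,v)\le hL/\sigma+E$. ■

The attack uses the $\sigma$ strings obtained from $W_h$ by cyclically renaming the letters. We call them the *rotations* of $W_h$. For $h=b,b-1,\dots,0$ it does the following.

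1. It forms as candidates all strings shorter than $L$, and all $L$-letter extensions of the strings kept at step $h+1$, if there was such a step.
2. It keeps a candidate $u$ if $uW$ has score at most $(1-1/\sigma)hL$ for some rotation $W$ of $W_h$.

It outputs the strings kept at $h=0$.

**Theorem 3.3:** For every $\varepsilon>0$ there is $\gamma>0$ with the following property. Under Levenshtein distance, let $D$ consist of at most $2^{\gamma n}$ strings of length at most $n$. For a suitable $K$, the attack above always outputs $D$. With probability $1-o(1)$ as $n\to\infty$, it uses at most $2^{\varepsilon n}$ scores.

*Proof:* Let $uv$ be a record with $|v|=hL$. At each position exactly one rotation of $W_h$ agrees with $v$. So some rotation $W$ has $\mathrm{ed}(uW,uv)\le(1-1/\sigma)hL$, and $u$ is kept whenever it is a candidate. By induction, every record is kept at $h=0$. A string is kept at that step only if its score is 0. Hence the output is $D$.

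Apply Lemma 3.4 to every $h$, every rotation, and every suffix of every record. If $\gamma\le1/(2L)$, then with probability $1-o(1)$ none of the exceptional events occurs. Assume this, and let $u$ be kept at step $h$. Then some record splits as $x'v$ with

$$\mathrm{ed}(u,x')+\mathrm{ed}(W,v)\le(1-1/\sigma)hL$$

for some rotation $W$. It follows that $\mathrm{ed}(u,x')\le E$.

The number of strings within distance $E$ of a given prefix $x'$ is at most

$$\sum_{i\le E}\binom{n+\lceil E\rceil}{i}(2\sigma+1)^i.$$

For $n\ge L$ we have $E\le(4\sigma+14)n/K$. So we can choose $K$ such that this sum is at most $2^{\varepsilon n/3}$ for large $n$. Each step then keeps at most $|D|(n+1)2^{\varepsilon n/3}$ strings.

There are $b+1$ steps, and $L$ is a constant. Taking $\gamma=\min(\varepsilon/3,\,1/(2L))$ gives at most $2^{\varepsilon n}$ queries for large $n$. ■

## IV. Comparison of Reply Model and Score Model

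Consider the Levenshtein or indel distance with $N\le\sigma^{n/2}$ records of length $n$. There are at least $\sigma^{nN/2}$ such databases. A reply takes at most $\sigma^n$ values. The score of a given query $q$ lies within $n$ of $|q|$, so it takes at most $2n+1$ values.

An attack that succeeds with probability $2/3$ on every database has some choice of random bits that succeeds on two thirds of them. Counting transcripts gives the lower bounds below. The upper bounds are those of Theorems 2.1 and 3.1 with $\delta=1/3$ and $N\ge2$.

| Model | Necessary | Sufficient |
|---|---|---|
| Reply, fixed tie rule | $\Omega(N)$ | $O(Nn\log n\log N)$ |
| Score | $\Omega(Nn/\log n)$ | $O(Nn^2\log n\log N)$ |

In both models the dependence on $N$ is optimal up to a factor $\log N$. In both, a gap of about $n$ remains in the cost per record.

## V. Conclusion

We showed that edit distance does not protect a database of equal-length sequences when queries may be a constant factor longer than the records. This holds whether the server returns records or only scores. For the Levenshtein and indel distances, the number of queries remains polynomial when the record lengths differ by a bounded amount. For Levenshtein distance, it is subexponential for every database of subexponentially many records.

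Two possible defenses remain open. We do not know whether records of widely differing lengths can force a superpolynomial number of queries. Our polynomial attacks also rely on long queries, and we do not know whether accepting only queries of the record length gives real protection.
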